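# Design-independent regularization and its price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares can be minimax suboptimal over a large convex class, and the usual remedy is to add a penalty. We ask whether a suitable penalty, fixed before the covariates are seen, can always restore the minimax rate. We show that it cannot, even for linear regression with coefficients in the unit $\ell_p$ ball and covariates in the dual $\ell_q$ ball. For $p>2$, the dimension-free minimax rate of this problem is $n^{-2/(p+2)}$. We prove that the best rate available to regularized least squares is $n^{-4/(3p+q)}$, up to logarithmic factors, which is polynomially slower for every $p>2$. The lower bound holds for every penalty, convex or not, even if an oracle who knows the truth selects the regularization parameter after seeing the data. The $\ell_p^p$ penalty attains the rate. We also determine the trade-off between the error and the norm of the estimate. In particular, if the known bound on the norm is enforced, no penalty improves on the exponent of constrained least squares. A convex penalty that depends on the unlabeled sample does attain the minimax rate.

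## 1 Introduction

Consider the random design linear model
$$
y_i=\langle x_i,\theta^*\rangle+w_i,\qquad i=1,\dots,n, \tag{1}
$$
where the covariates $x_i\in\mathbb R^d$ are drawn independently from an unknown distribution $P$, and $w\sim N(0,I_n)$ is independent of them. We fix $2<p<\infty$, let $q=p/(p-1)$, and assume only that
$$
\|\theta^*\|_p\le1,\qquad \|x\|_q\le 1\quad P\text{-almost surely}. \tag{2}
$$
The dimension can be arbitrarily large. The error of an estimate $\hat\theta$ is $\|\hat\theta-\theta^*\|_P^2$, where $\|\theta\|_P^2=\mathbb E_{x\sim P}\langle x,\theta\rangle^2$. The standard approach is regularized least squares,
$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \tfrac12|y-X\theta|^2+\lambda\,\Omega(\theta), \tag{3}
$$
where $X$ has rows $x_i$ and $|\cdot|$ is the Euclidean norm. The penalty $\Omega$ is chosen from prior knowledge such as (2), and $\lambda$ is tuned on the data.

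For $p=2$, ridge regression attains the dimension-free minimax rate. For $p>2$, the class has fat-shattering dimension of order $t^{-p}$ at scale $t$ [1]. For classes of this size, the minimax rate is $n^{-2/(p+2)}$ [2], while least squares can be as slow as $n^{-1/p}$ [3]. The suboptimality of least squares is now established for many convex classes [4–7]. Known remedies include (i) estimators built on nets or packings [2, 8] and (ii) truncation to a well-chosen subspace [9–12]. Both use the geometry induced by the design. It is natural to expect that (iii) a sufficiently clever choice of $\Omega$ in (3) would work as well. Such a principle holds in online convex optimization, where a regularizer determined by the constraint sets alone is nearly optimal [13].

To our knowledge, whether (iii) always works has been open. Existing lower bounds for regularized least squares restrict the penalty. Zhang, Wainwright and Jordan [14] exhibit bad local minima for coordinate-separable penalties in sparse regression. Celentano and Montanari [15] show that convex penalties can fall short of the Bayes risk in the proportional limit; see also [16]. Arbitrary regularizers have been treated in other settings. Dauber et al. [17] show that no distribution-independent regularizer describes the output of stochastic gradient descent. In multiclass classification, every proper learner can fail [18], and regularizers that see the unlabeled data and the test point suffice [19]. In our problem a proper estimator is minimax optimal, so that obstruction is absent.

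In this paper, we answer the question in the negative and find the exact exponent of the loss. For every penalty, there is a pair $(P,\theta^*)$ satisfying (2) on which the error is at least $n^{-4/(3p+q)}$, up to a logarithmic factor. We assume neither convexity, separability nor symmetry of the penalty, and we allow any method of tuning. The proof couples two problem instances so that the estimate produced on the first has lower training error on the second than the second's own estimate, without having a larger penalty.

We then show that the penalty $\|\theta\|_p^p$ attains this rate, with no logarithmic factor. It does so with an estimate whose norm can be polynomially larger than that of $\theta^*$, and we show that this is unavoidable.

Finally, we give a short proof that a convex penalty computed from $X$ attains $n^{-2/(p+2)}$. The gap between the two rates is therefore the price of choosing the penalty without looking at the covariates.

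## 2 Preliminaries

Constants $c,C$ depend only on $p$. We write $B_p$ for the unit ball of $\ell_p^d$, and set
$$
\|\theta\|_n^2=\frac1n|X\theta|^2,\qquad \varepsilon=n^{-1/p},\qquad 
\operatorname{MSE}(\hat\theta)=\sup_{P,\theta^*}\mathbb E\|\hat\theta-\theta^*\|_P^2,
$$
with the supremum over (2). We often use $pq=p+q$.

### 2.1 Regularized estimators

The lower bound uses a single property of (3), a form of the Pareto optimality considered in [17].

**Definition 1.** Let $\Omega_1,\dots,\Omega_J:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be Borel functions, with $J\le n$. They may depend on $n,d,p$, but not on the sample or on $(P,\theta^*)$. A *regularized estimator* returns a vector $\hat\theta$ and a member $\Omega$ of this list such that $\Omega(\hat\theta)<\infty$ and
$$
\Omega(\theta)\le\Omega(\hat\theta)\quad\Longrightarrow\quad |y-X\theta|\ge|y-X\hat\theta|\qquad\text{for all }\theta\in\mathbb R^d. \tag{4}
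$$
The output may be any measurable function of the sample, of an independent random seed, and of $(P,\theta^*)$.

Solutions of (3) satisfy (4) for every $\lambda>0$. So do solutions of the square-root version of (3), and least squares estimates over a sublevel set $\{\Omega\le t\}$. The definition thus covers cross-validation and oracle tuning, including a choice among $n$ different penalties.

### 2.2 From the sample to the population

Let $c_j\in\mathbb R^n$ be the columns of $X$. Since $q<2$,
$$
\sum_j|c_j|^q\le\sum_j\|c_j\|_q^q\le n. \tag{5}
$$
Hence the Rademacher complexity of $B_p$ on any sample is at most $n^{1/q}/n=\varepsilon$.

We use the following case of [20, Theorem 1]. Suppose that a class of $[-1,1]$-valued functions has Rademacher complexity at most $\varepsilon$ on every sample of size $n\ge2$. Then, with probability at least $1-1/n$, every member $f$ satisfies
$$
\mathbb E_Pf^2\le\frac2n\sum_if(x_i)^2+C\Big(\varepsilon^2\log^3n+\frac{\log n}n\Big).
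$$
This event depends only on $X$. We apply the inequality by homogeneity on the event, and use $\|\cdot\|_P\le\|\cdot\|_p$ off it. This gives:

**Lemma 1.** *If $\mathbb E\big[\|\hat\theta-\theta^*\|_p^2\mid X\big]\le B^2$ almost surely, then*
$$
\mathbb E\|\hat\theta-\theta^*\|_P^2\le2\,\mathbb E\|\hat\theta-\theta^*\|_n^2+CB^2\varepsilon^2\log^3n .
$$

## 3 Main results

Our main result is a lower bound for all regularized estimators.

**Theorem 1.** *There are constants $K$ and $n_0$, depending only on $p$, for which the following holds. Let $d\ge n\ge n_0$ and $R\in[1,\infty]$. For every regularized estimator $\hat\theta$, there is a pair $(P,\theta^*)$ satisfying (2) such that, with probability at least $1-4/n$, either $\|\hat\theta\|_p>R$ or*
$$
\|\hat\theta-\theta^*\|_P^2\ \ge\ \frac1{(\log n)^{2K}}\max\Big\{n^{-\frac4{3p+q}},\ \frac{n^{-1/p}}R\Big\}. \tag{6}
$$

Taking $R=\infty$ removes the first alternative. The two terms in (6) are equal at
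$$
R_n:=n^{\frac4{3p+q}-\frac1p}=n^{\frac{p-q}{p(3p+q)}}.
$$
The next result shows that (6) is sharp for every $R$, up to the logarithmic factor.

**Theorem 2.** *Let $1\le R\le R_n$ and $\eta=R\varepsilon$, and let $\hat\theta$ minimize*
$$
\tfrac12|y-X\theta|^2+\frac{\|\theta\|_p^p}{p\,\eta^{p-1}}. \tag{7}
$$
*Then, in every dimension, $\mathbb E\big[\|\hat\theta\|_p^p\mid X\big]\le CR^p$ and $\operatorname{MSE}(\hat\theta)\le Cn^{-1/p}/R$. In particular, $R=R_n$ gives $\operatorname{MSE}(\hat\theta)\le Cn^{-4/(3p+q)}$.*

The exponent comes from a conflict between two requirements. A fixed penalty has to admit signals in every direction, and those same directions can be used to fit noise. A weak signal survives this competition only if the estimate already fits the noise on rarely observed covariates with a large amplitude $\eta$. The resulting bias term is $\varepsilon^2/\eta$. But the penalty cannot tell which coordinates also belong to frequently observed covariates, and fitting the noise on those costs $\eta^{2/q}$. The two terms balance at $n^{-4/(3p+q)}$.

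### 3.1 Minimax suboptimality

Let us compare with estimators that adapt to the design. Up to logarithmic factors, the rate below also follows from [1, 2].

**Proposition 1.** *Each of the following estimators satisfies $\operatorname{MSE}(\hat\theta)\le Cn^{-2/(p+2)}$ in every dimension:*

*(a) a minimizer of $|\Pi(y-X\theta)|$ over $B_p$, for a suitable orthogonal projection $\Pi$ that depends only on $X$;*

*(b) least squares over a suitable convex subset of $B_p$ that depends only on $X$.*

*For $d\ge n$, every estimator based on the sample alone has $\operatorname{MSE}\ge cn^{-2/(p+2)}$.*

Part (a) is a spectral truncation. The discarded directions enter the worst-case bias only through an operator norm, while each retained direction adds $1/n$ to the variance. This is the accounting behind truncated series estimators [9] and truncated kernel ridge regression [11]. Part (b) is an instance of (3) whose penalty is the indicator of a convex set. Combining with Theorems 1 and 2, we obtain:

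**Corollary 1.** *For $d\ge n$, the best regularized estimator has $\operatorname{MSE}=n^{-4/(3p+q)+o(1)}$. This exceeds the minimax risk by a factor $n^{\gamma+o(1)}$, where*
$$
\gamma=\frac{2(p-2)^2}{(p-1)(p+2)(3p+q)}>0 .
$$

### 3.2 Should we enforce the norm bound?

Since $\theta^*\in B_p$ is known, one might add this constraint to (3). Theorem 1 shows that doing so forfeits the polynomial gain from regularization.

**Corollary 2.** *Let $d\ge n$. Every regularized estimator with values in $B_p$ has $\operatorname{MSE}\ge n^{-1/p-o(1)}$. A regularized estimator with values in $RB_p$ can have $\operatorname{MSE}\le n^{-4/(3p+q)+o(1)}$ only if $R\ge R_n\,n^{-o(1)}$.*

Plain least squares over $B_p$ already has $\operatorname{MSE}\le Cn^{-1/p}$ (Appendix B). The three rates are summarized below, omitting logarithms.

| Estimators | Best rate | $p=4$ |
|---|---|---|
| All estimators, or convex penalties depending on $X$ | $n^{-2/(p+2)}$ | $n^{-1/3}$ |
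| Any fixed penalty, any tuning | $n^{-4/(3p+q)}$ | $n^{-3/10}$ |
| Any fixed penalty, any tuning, $\hat\theta\in B_p$ | $n^{-1/p}$ | $n^{-1/4}$ |

Our lower bound concerns penalties on the coefficient vector. It does not cover penalized fits over a larger class of nonlinear predictors. We have also not determined whether a logarithmic factor is needed in (6).

## 4 Proof of the main result

This section proves Theorem 1. Theorem 2 and Proposition 1 are proved in Appendix A.

Let $\nu^2$ be the maximum in (6), and set
$$
L=\log n,\quad \delta=\nu L^{-K},\quad m=\lfloor n/L^2\rfloor,\quad k=\lceil n\nu^2\rceil,\quad \ell=\nu^{-q},\quad \zeta=\frac{\nu}{2L}.
$$
We write $\tilde O(B)$ for a quantity of absolute value at most $L^CB$, where $C$ does not depend on $K$. The constant $K$ is fixed at the end, and $n$ is large in terms of $p$ and $K$.

We have $n^{-1/4}\le\nu\le\sqrt\varepsilon$ and $\varepsilon^2\le\nu^{2+q}$ (Appendix B). Since $1<q<2$, it follows that
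$$
\varepsilon\le\varepsilon\nu^{1-q}\le\nu^{2-q/2}\le\delta,\qquad k\ell\le m. \tag{8}
$$
Errors will be measured in the units $D=\delta\sqrt n$ and $\Delta=n\nu\delta$, which satisfy
$$
1\le D\le\Delta,\qquad n\delta^2\le\Delta,\qquad \sqrt k\,D\le2\Delta,\qquad \zeta^2D^2\le k\delta^2. \tag{9}
$$
All covariates will be supported on the first $m$ coordinates. Euclidean norms and inner products of coefficient vectors refer to these coordinates only.

### 4.1 A random family of problems

Assign each $j\in\{1,\dots,m\}$ independently a label $b(j)\in\{0,1,\dots,k\}$, where each nonzero label has probability $\ell/m$. Let $I_r=\{j:b(j)=r\}$. Draw $s,h\sim N(0,I_m)$ independently, and define
$$
\theta^*=\varepsilon\operatorname{sign}(s),\qquad z=\frac{8\delta}{\varepsilon m}\,s,\qquad v_r=\zeta\sum_{j\in I_r}h_je_j\quad(r=1,\dots,k).
$$
The distribution $P$ puts mass $1/(3m)$ on each basis vector $e_j$, mass $1/(3k)$ on each $v_r$, and mass $1/3$ on $z$. Sums over $r$ always run from $1$ to $k$.

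Call $(b,s,h)$ *admissible* if
$$
\max_{r\ge1}|I_r|\le2\ell,\qquad \|s\|_\infty\le L,\qquad \|h\|_\infty\le L,\qquad \|s\|_1\ge m/2 .
$$
This has probability at least $3/4$, since $\ell$ is at least a fixed power of $n$. For an admissible triple, (2) holds, because $\|v_r\|_q\le\zeta L(2\ell)^{1/q}\le1$ and $\|z\|_q\le8\delta L(n/m)^{1/p}\le1$. Moreover, by (8),
$$
|\theta^*|\le D,\qquad |\langle v_r,\theta^*\rangle|\le\varepsilon\nu^{1-q}\le\delta,\qquad 4\delta\le\langle z,\theta^*\rangle\le8L\delta. \tag{10}
$$

To generate the sample, first draw the *type* of each observation, that is, which of the symbols $e_j$, $v_r$, $z$ it carries. The types and the noise are independent of $(b,s,h)$. We use the following notation for the noise:

- $g_j$ is the noise of the first observation of type $e_j$;
- $t_j$ is the total noise of the other observations of type $e_j$;
- $W_r$ and $W_0$ are the total noises of types $v_r$ and $z$, and $\sigma_r=\operatorname{sign}(W_r)$.

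The *frame* consists of the types, all noise variables other than $g$, and the estimator's random seed. Call it *regular* if each type $e_j$ occurs between $1$ and $n/m$ times, each type $v_r$ occurs between $n/(6k)$ and $n/k$ times, and
$$
|t|\le L\sqrt n,\qquad |W_0|\le L\sqrt n,\qquad \sum_rW_r^2\le L^2n,\qquad \sum_r|W_r|\ge\frac{n\nu}4. \tag{11}
$$
The frame is regular with probability at least $1-1/n$. Indeed, all expected counts are at least $L^2/3$, so Chernoff's bound controls the counts. Gaussian tail bounds give the first three inequalities. Given the counts, the last sum is a $\sqrt n$-Lipschitz function of the noise with mean at least $0.32\,n\nu$.

Fix a regular frame. The remaining randomness is $\omega=(b,g,s,h)$, where $(g,s,h)$ is standard Gaussian in $\mathbb R^{3m}$ and independent of $b$. Up to a term that does not involve $\theta$, the training error $\frac12|y-X\theta|^2$ equals
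$$
\mathcal E_\omega(\theta)=\frac12\sum_{i=1}^n\langle x_i,\theta-\theta^*\rangle^2-\langle g+t,\theta\rangle-\sum_rW_r\langle v_r,\theta\rangle-W_0\langle z,\theta\rangle. \tag{12}
$$
We call $\theta$ *accurate* if $\|\theta-\theta^*\|_P\le\delta$.

**Lemma 2.** *Let the frame be regular and $(b,s,h)$ admissible.*

*(a) If $\theta$ is accurate, then $|\theta|\le3D$, $\langle s,\theta\rangle\ge\varepsilon m/4$, and*
$$
\mathcal E_\omega(\theta)\ge-\langle g+t,\theta\rangle-\tilde O(\Delta).
$$

*(b) Let $\pi\in\{0,\nu/8\}$. Suppose that $|\theta|\le3D$, $\langle s,\theta\rangle=\tilde O(D)$, and $\sum_r(\langle v_r,\theta\rangle-\pi\sigma_r)^2=\tilde O(k\delta^2)$. Then*
$$
\mathcal E_\omega(\theta)\le-\langle g+t,\theta\rangle-\frac{n\nu\pi}8+\tilde O(\Delta).
$$

*Proof.* (a) Accuracy gives
$$
|\theta-\theta^*|^2\le3m\delta^2,\qquad \sum_r\langle v_r,\theta-\theta^*\rangle^2\le3k\delta^2,\qquad |\langle z,\theta-\theta^*\rangle|\le\sqrt3\,\delta .
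$$
With (10), we get $|\theta|\le3D$, $\sum_r\langle v_r,\theta\rangle^2\le8k\delta^2$ and $2\delta\le\langle z,\theta\rangle\le10L\delta$. The bound $\langle z,\theta\rangle\ge2\delta$ is the claimed bound on $\langle s,\theta\rangle$. The first term of (12) is nonnegative. The last two terms are $\tilde O(\Delta)$ by Cauchy–Schwarz, (9) and (11).

(b) The observations of the types $e_j$ contribute at most $(n/m)|\theta-\theta^*|^2=\tilde O(n\delta^2)$ to the first term of (12).

Since $\delta\le1\le\varepsilon\sqrt n$, we have $\langle z,\theta\rangle=\tilde O(\delta D/(\varepsilon m))=\tilde O(\delta)$. Hence both terms of (12) that involve $z$ are $\tilde O(\Delta)$.

The observations of the types $v_r$ contribute at most $n\pi^2+\tilde O(n\delta^2)$ to the first term. By (11) and Cauchy–Schwarz, $\sum_rW_r\langle v_r,\theta\rangle\ge n\nu\pi/4-\tilde O(\Delta)$. The claim follows since $n\pi^2\le n\nu\pi/8$. ∎

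### 4.2 Reduction to two large sets

Let $\mathcal G$ be the set of $\omega$ for which $(b,s,h)$ is admissible, $\|g\|_\infty\le L$, and $\hat\theta(\omega)$ is accurate with $\|\hat\theta(\omega)\|_p\le R$. We will show that, for every regular frame,
$$
\mathbb P(\mathcal G)\le1/n. \tag{13}
$$
This implies the theorem. Indeed, average over the frame and add the probabilities of an irregular frame and of $\|g\|_\infty>L$. The event that $(b,s,h)$ is admissible and $\hat\theta$ is accurate with $\|\hat\theta\|_p\le R$ then has probability at most $3/n$. Hence its conditional probability is at most $4/n$ for some admissible triple.

Suppose that (13) fails. Partition $\mathcal G$ according to the selected penalty $\Omega$ and the two integers
$$
A=\lfloor\langle g,\hat\theta\rangle\rfloor,\qquad G=\lfloor\langle g+t,\hat\theta\rangle\rfloor .
$$
By Lemma 2(a), both are $\tilde O(n\delta)$, so there are at most $n^3$ cells. Fix a cell of probability at least $n^{-4}$. From now on, $\Omega$, $A$ and $G$ are fixed.

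Take a median of $\Omega(\hat\theta)$ on this cell. Let $\mathcal G^-$ be the part of the cell where $\Omega(\hat\theta)$ is at most the median, and $\mathcal G^+$ the part where it is at least the median. Each has probability at least $n^{-4}/2$. To contradict (4), it is enough to find $\omega^\circ\in\mathcal G^-$ and $\omega\in\mathcal G^+$ with
$$
\mathcal E_\omega\big(\hat\theta(\omega^\circ)\big)<\mathcal E_\omega\big(\hat\theta(\omega)\big). \tag{14}
$$

Write $\mathcal G^\pm_b\subset\mathbb R^{3m}$ for the sections at a given $b$. There is a $b^\circ$ for which $\mathcal G^-_{b^\circ}$ has Gaussian measure at least $n^{-5}$. Let $\mathcal B$ be the set of those $b$ for which $\mathcal G_b^+$ has Gaussian measure at least $n^{-5}$. Then $\mathbb P(b\in\mathcal B)\ge n^{-5}$.

We will use Gaussian concentration in the following form [21]. For a standard Gaussian vector $Z$ and a Borel set $S$,
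$$
\mathbb P(Z\in S)\;\mathbb P\big(\operatorname{dist}(Z,S)\ge L\big)\le e^{-L^2/4}. \tag{15}
$$

### 4.3 The coupling

Let $Z'=(g',s',h')$, $\xi$ and $\xi'$ be independent standard Gaussian vectors, independent of $b$. We define a linear map $T_b(Z',\xi,\xi')=(g,s,h)$. Its form depends on how $|A|$ compares with
$$
A_0=L^3n\varepsilon^2/\nu^2 .
$$

*Case I: $|A|\le A_0$.* Let $\rho=\varepsilon m/(8A_0)$, which is less than $1$ since $\nu^2\le\varepsilon$. Set
$$
g=\sqrt{1-\rho^2}\,g'+\rho s',\qquad s=\xi',\qquad h=\xi .
$$

*Case II: $|A|>A_0$.* By Hölder's inequality, $|A|\le1+Ln\varepsilon R$. If $\nu^2=\varepsilon/R$, this is at most $A_0$. So in this case $\nu^{2+q}=\varepsilon^2$, and $A_0=L^3n/\ell$. Let
$$
\alpha=\frac{Lm}{4\ell A},\qquad\text{so that}\qquad |\alpha|\le L^{-4}\quad\text{and}\quad \zeta\alpha\,\frac{\ell A}m=\frac\nu8. \tag{16}
$$
Set $s=\xi'$. For $j\in I_0$, set $(g_j,h_j)=(g_j',\xi_j)$. For $j\in I_r$ with $r\ge1$, set
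$$
g_j=\sqrt{1-\alpha^2}\,g_j'-\alpha\sigma_r\xi_j,\qquad h_j=\alpha\sigma_rg_j'+\sqrt{1-\alpha^2}\,\xi_j .
$$

In both cases, and for every $b$, the map $T_b$ is a contraction whose output is standard Gaussian. Consider the event
$$
b\in\mathcal B\quad\text{and}\quad\operatorname{dist}\big(T_b(Z',\xi,\xi'),\mathcal G_b^+\big)<L. \tag{17}
$$
By (15), the probability that (17) holds and that $\operatorname{dist}(Z',\mathcal G^-_{b^\circ})<L$ is at least $n^{-5}-2n^5e^{-L^2/4}\ge n^{-6}$.

By Fubini's theorem, we can fix a value of $Z'$ such that (17) has probability at least $n^{-6}$ over $(b,\xi,\xi')$, and such that $Z'$ is within distance $L$ of a point $Z^\circ=(g^\circ,s^\circ,h^\circ)\in\mathcal G^-_{b^\circ}$. Let $\omega^\circ=(b^\circ,Z^\circ)$ and $\theta^\circ=\hat\theta(\omega^\circ)$. The vector $\theta^\circ$ is now deterministic. By Lemma 2(a),
$$
|\theta^\circ|\le3D,\qquad \langle s^\circ,\theta^\circ\rangle\ge\varepsilon m/4. \tag{18}
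$$

Define the block sums $S_r=\sum_{j\in I_r}g_j^\circ\theta_j^\circ$ and $\Xi_r=\sum_{j\in I_r}\xi_j\theta_j^\circ$. We claim that, with probability at least $1-e^{-cL^2}$ over $(b,\xi,\xi')$,
$$
\langle\xi',\theta^\circ\rangle=\tilde O(D),\qquad \sum_r\Xi_r^2=\tilde O(D^2),\qquad \sum_r\Big(S_r-\frac{\ell A}m\Big)^2=\tilde O(D^2). \tag{19}
$$
The first two bounds hold when each of the $k+1$ Gaussian variables involved is within $L$ standard deviations of zero.

For the third, let $a_j=g_j^\circ\theta_j^\circ$, so that $|a|\le3LD$. Let $Y=(S_r-\mathbb ES_r)_{r=1}^k$. Then $\mathbb E|Y|^2\le|a|^2$, and changing $b(j)$ changes $|Y|$ by at most $\sqrt2|a_j|$. McDiarmid's inequality gives $|Y|\le(1+L)|a|$ with probability at least $1-e^{-L^2}$. Finally, $\mathbb ES_r=\ell\langle g^\circ,\theta^\circ\rangle/m$ is within $\ell/m$ of $\ell A/m$, and $k(\ell/m)^2\le1$.

Since $e^{-cL^2}<n^{-6}$, we can fix $(b,\xi,\xi')$ satisfying both (17) and (19). There is then a point $\omega=(b,g,s,h)\in\mathcal G^+$ with
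$$
\big|(g,s,h)-T_b(Z^\circ,\xi,\xi')\big|\le2L .
$$
This perturbation changes $\langle g,\theta^\circ\rangle$ and $\langle s,\theta^\circ\rangle$ by at most $6LD$. It changes the vector $(\langle v_r,\theta^\circ\rangle)_r$ by at most $6\zeta LD=\tilde O(\sqrt k\,\delta)$ in Euclidean norm. In particular, $\langle s,\theta^\circ\rangle=\tilde O(D)$ in both cases.

### 4.4 Comparing the training errors

*Case I.* Up to the perturbation, $\langle v_r,\theta^\circ\rangle=\zeta\Xi_r$. By (9) and (19), Lemma 2(b) applies to $\theta^\circ$ with $\pi=0$. By (18),
$$
\langle g-g^\circ,\theta^\circ\rangle\ \ge\ \frac{\rho\varepsilon m}4-\rho^2A_0-\tilde O(D)\ =\ \frac{\varepsilon^2m^2}{64A_0}-\tilde O(D)\ \ge\ \frac{n\nu^2}{L^8}-\tilde O(\Delta).
$$

*Case II.* Up to the perturbation,
$$
\langle v_r,\theta^\circ\rangle=\zeta\big(\alpha\sigma_rS_r+\sqrt{1-\alpha^2}\,\Xi_r\big).
$$
By (9), (16) and (19), Lemma 2(b) applies with $\pi=\nu/8$, for which $n\nu\pi/8=n\nu^2/64$. Moreover,
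$$
\begin{aligned}
\langle g-g^\circ,\theta^\circ\rangle&=-\big(1-\sqrt{1-\alpha^2}\big)\sum_rS_r-\alpha\sum_r\sigma_r\Xi_r+\tilde O(D)\\
&\ge-\alpha^2\frac{k\ell|A|}m-\tilde O(\sqrt k\,D)\ =\ -\frac{|\alpha|kL}4-\tilde O(\Delta)\ \ge\ -\frac{n\nu^2}{L^3}-\tilde O(\Delta).
\end{aligned}
$$

Since $\langle g^\circ+t,\theta^\circ\rangle\ge G$, both cases give
$$
\mathcal E_\omega(\theta^\circ)\le-G-n\nu^2L^{-8}+\tilde O(\Delta).
$$
On the other hand, $\omega$ lies in the same cell as $\omega^\circ$, so Lemma 2(a) gives
$$
\mathcal E_\omega\big(\hat\theta(\omega)\big)\ge-G-\tilde O(\Delta).
$$
Recall that $\Delta=n\nu^2L^{-K}$, and that the powers of $L$ hidden in $\tilde O$ do not depend on $K$. A sufficiently large $K$ therefore yields (14). This contradiction proves (13), and with it Theorem 1. ∎

## A Remaining proofs

We condition on $X$ throughout and discard its zero columns. The notation of Section 4 is no longer in force. Define
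$$
M=\sum_j|c_j|^{q-2}c_jc_j^T,
$$
and let $\mu_1\ge\dots\ge\mu_n$ be its eigenvalues, with $\mu_{n+1}=0$.

**Lemma 3.** *For $1\le k\le n$, we have $\mu_1+\dots+\mu_k\le k(n/k)^{q/2}$.*

*Proof.* Let $\Pi$ be the projection onto the top $k$ eigenvectors. Put $T=\operatorname{tr}(\Pi M)$ and $t_i=\sum_j|c_j|^{q-2}(\Pi c_j)_i^2$, so that $\sum_it_i=T$. Apply Hölder's inequality to each row of $X$. Then use $|(\Pi c_j)_i|\le\Pi_{ii}^{1/2}|c_j|$ and $p(q-2)+p-2=q-2$. This gives
$$
T=\sum_{i,j}X_{ij}|c_j|^{q-2}(\Pi c_j)_i\le\sum_i\Big(\sum_j|c_j|^{p(q-2)}|(\Pi c_j)_i|^p\Big)^{1/p}\le\sum_i\Pi_{ii}^{\frac12-\frac1p}\,t_i^{\frac1p}.
$$
By Hölder's inequality again, the right side is at most $k^{1/2-1/p}T^{1/p}n^{1/2}$. Solving for $T$ gives the claim. ∎

### Proof of Theorem 2

Let $\Omega$ be the penalty in (7). Its convex conjugate is $\Omega^*(\xi)=\eta\|\xi\|_q^q/q$. Comparing the objective at $\hat\theta$ and at $\theta^*+u$, and using the Fenchel–Young inequality, we have for every $u$
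$$
\tfrac12|X(\hat\theta-\theta^*)|^2\le\big[\Omega^*(X^Tw)-\langle w,Xu\rangle+\Omega(u)\big]+\big[\Omega(\theta^*+u)-\Omega(u)\big]+\tfrac12|Xu|^2-\langle w,X\theta^*\rangle. \tag{20}
$$
The last term has mean zero.

Let $k=\lceil n\eta^{2/q}\rceil$, and let $\Pi$ be the projection onto the top $k$ eigenvectors of $M$. By Lemma 3,
$$
\eta\operatorname{tr}(\Pi M)\le k,\qquad \eta\mu_i\le(k/i)^{q/2}. \tag{21}
$$
Put $\tilde c_j=(I-\Pi)c_j$ and $S=\{j:|\tilde c_j|^2\ge|c_j|^2/2\}$. With $\phi(t)=|t|^{q-1}\operatorname{sign}(t)$, we choose
$$
u_j=\eta\,\phi(\langle\tilde c_j,w\rangle)\quad(j\in S),\qquad u_j=0\quad(j\notin S).
$$

*Controlling the first bracket.* Let $m_q=\mathbb E|w_1|^q\le1$. Since $\Pi w$ is independent of $u$, the bracket has mean
$$
\frac{\eta m_q}q\Big(\sum_j|c_j|^q-\sum_{j\in S}|\tilde c_j|^q\Big)\le2\eta\sum_j|c_j|^{q-2}|\Pi c_j|^2=2\eta\operatorname{tr}(\Pi M)\le2k .
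$$
Here, with $\tau=|\tilde c_j|^2/|c_j|^2$, we used $1-\tau^{q/2}\le1-\tau$ for $j\in S$, and $1\le2(1-\tau)$ for $j\notin S$.

*Controlling the second bracket.* The law of $u$ is symmetric, and (5) gives $\mathbb E\|u\|_p^p\le\eta^pn=R^p$. For real $a,b$, we have
$$
|a+b|^p+|a-b|^p-2|a|^p\le p(p-1)\,b^2(|a|+|b|)^{p-2}.
$$
Summing over the coordinates and using Hölder's inequality, the bracket has mean at most
$$
C\eta^{1-p}\,\mathbb E(\|u\|_p+1)^{p-2}\le C\eta^{1-p}R^{p-2}=Cn\varepsilon/R .
$$

*Controlling $|Xu|^2$.* For $j\in S$, let $a_j=|\tilde c_j|^q$, $v_j=\tilde c_j/|\tilde c_j|$ and $f_j=\Pi c_j/|\tilde c_j|$. Then
$$
Xu=\eta\sum_{j\in S}a_j(v_j+f_j)\,\phi(\langle v_j,w\rangle).
$$
By the definition of $S$,
$$
\tilde M:=\sum_{j\in S}a_jv_jv_j^T\preceq2(I-\Pi)M(I-\Pi),\qquad \sum_{j\in S}a_j|f_j|^2\le2\operatorname{tr}(\Pi M). \tag{22}
$$
Let $\beta_l$ be the coefficients of $\phi$ in the orthonormal Hermite basis. They vanish for even $l$, and $\sum_l\beta_l^2=\mathbb E|w_1|^{2q-2}\le1$. Since every $v_j$ is orthogonal to every $f_{j'}$,
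$$
\mathbb E|Xu|^2=\eta^2\sum_{l\text{ odd}}\beta_l^2\sum_{j,j'\in S}a_ja_{j'}\big(\langle v_j,v_{j'}\rangle+\langle f_j,f_{j'}\rangle\big)\langle v_j,v_{j'}\rangle^l .
$$
Fix $l$. The first part of the inner sum is at most
$$
\sum_{j,j'}a_ja_{j'}\langle v_j,v_{j'}\rangle^2=\|\tilde M\|_F^2\le4\sum_{i>k}\mu_i^2 .
$$
The second part equals $\operatorname{tr}(G_1G_2)$, where
$$
(G_1)_{jj'}=\sqrt{a_ja_{j'}}\,\langle v_j,v_{j'}\rangle,\qquad (G_2)_{jj'}=\sqrt{a_ja_{j'}}\,\langle f_j,f_{j'}\rangle\langle v_j,v_{j'}\rangle^{l-1}.
$$
Both matrices are positive semidefinite, and $\|G_1\|_{\rm op}=\|\tilde M\|_{\rm op}$. By (22), this part is at most $\|G_1\|_{\rm op}\operatorname{tr}G_2\le4\mu_{k+1}\operatorname{tr}(\Pi M)$. Now (21) gives $\mathbb E|Xu|^2\le4k/(q-1)+4k$.

Substituting the three bounds in (20), we obtain
$$
\mathbb E\|\hat\theta-\theta^*\|_n^2\le C\big(\eta^{2/q}+\varepsilon/R\big)\le C\varepsilon/R,
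$$
where we used $n\eta^{2/q}\ge1$ and $R\le R_n$.

*Controlling the norm.* Comparing the objective at $\hat\theta$ and at $\theta^*$ gives
$$
\Omega(\hat\theta)\le\Omega(\theta^*)+\|X^Tw\|_q\,(\|\hat\theta\|_p+1).
$$
Hence either $\|\hat\theta\|_p\le2$ or $\|\hat\theta\|_p^p\le C\eta^p\|X^Tw\|_q^q$. By (5), $\m\mathbb E\big[\|\hat\theta\|_p^p\mid X\big]\le CR^p$.

Lemma 1 now adds a term $C\eta^2\log^3n$ to the risk. This term is at most $C\eta^{2/q}$, because $q>1$ and $\eta\le R_n\varepsilon=n^{-2q/(3p+q)}$. ∎

### Proof of Proposition 1

We first show that, for every $k\ge1$, there is an orthogonal projection $\Pi$ of rank at most $2k$ with
$$
\sup_{\theta\in B_p}\frac1n|(I-\Pi)X\theta|^2\le2k^{-2/p}. \tag{23}
$$
We may assume $k<n$. We use the semidefinite relaxation of the Kolmogorov width, as in [10, 12].

Let $\mathcal C=\{\Theta\succeq0:\sum_j\Theta_{jj}^{p/2}\le1\}$. This set is compact and convex, and contains $\theta\theta^T$ for every $\theta\in B_p$. Fix $\Theta\in\mathcal C$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X\Theta X^T$, and put $\tau_k=\frac1n\sum_{i>k}\lambda_i$. Let $Q$ be the projection onto the eigenvectors after the first $k$, and let $z_i$ be the columns of $Z=\Theta^{1/2}X^TQ$. Then $\sum_i|z_i|^2=n\tau_k$ and $\|Z\|_{\rm op}^2=\lambda_{k+1}$.

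The vectors $b_i=\Theta^{1/2}z_i$ satisfy $b_{ij}^2\le\Theta_{jj}|z_i|^2$ and $\sum_ib_{ij}^2\le\Theta_{jj}\lambda_{k+1}$. Put $\kappa_i=\sum_j\Theta_{jj}^{p/2-1}b_{ij}^2$, so that $\sum_i\kappa_i\le\lambda_{k+1}$. By Hölder's inequality,
$$
n\tau_k=\sum_i\langle x_i,b_i\rangle\le\sum_i\|b_i\|_p\le\sum_i|z_i|^{1-\frac2p}\kappa_i^{\frac1p}\le(n\tau_k)^{\frac12-\frac1p}\lambda_{k+1}^{\frac1p}\,n^{\frac12}.
$$
Thus $\tau_k^{1+p/2}\le\tau_k-\tau_{k+1}$ for all $0\le k<n$. By convexity of $t\mapsto t^{-p/2}$, we get $\tau_{k+1}^{-p/2}\ge\tau_k^{-p/2}+1$ whenever $\tau_{k+1}>0$. Hence $\tau_k\le k^{-2/p}$.

Now $n\tau_k$ is the minimum of $\operatorname{tr}((I-H)X\Theta X^T)$ over $0\preceq H\preceq I$ with $\operatorname{tr}H\le k$. By the minimax theorem, a single such $H$ makes this trace at most $nk^{-2/p}$ for all $\Theta\in\mathcal C$. Let $\Pi$ be the projection onto the eigenvectors of $H$ with eigenvalue above $1/2$. Its rank is at most $2k$ and $I-\Pi\preceq2(I-H)$, which proves (23).

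(a) Take $k=\lceil n^{p/(p+2)}\rceil$. Projection onto the convex set $\Pi XB_p$ is nonexpansive, so $|\Pi X(\hat\theta-\theta^*)|\le|\Pi w|$. With (23),
$$
\mathbb E\|\hat\theta-\theta^*\|_n^2\le\frac{2k}n+8k^{-2/p}.
$$
Lemma 1 with $B=2$ completes the proof.

(b) Carl's inequality [22] states that if the Kolmogorov numbers of an operator are at most $Ck^{-1/p}$ for all $k$, then so are its dyadic entropy numbers, up to a constant depending on $p$. By (23), the metric entropy of $B_p$ in $\|\cdot\|_n$ at scale $t$ is therefore at most $Ct^{-p}$.

Let $\delta=n^{-1/(p+2)}$, and let $N$ be a maximal $\delta$-separated subset of $B_p$ in $\|\cdot\|_n$. Let $\hat\theta$ be the least squares estimate over the convex hull of $N$. Compare $\hat\theta$ with the point of $N$ closest to $\theta^*$, and apply Dudley's inequality:
$$
\mathbb E\|\hat\theta-\theta^*\|_n^2\le\delta^2+\frac2n\,\mathbb E\max_{\theta,\theta'\in N}\langle w,X(\theta-\theta')\rangle\le\delta^2+\frac C{\sqrt n}\int_0^2\max\{t,\delta\}^{-p/2}\,dt\le C\delta^2 .
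$$
Lemma 1 again completes the proof.

For the lower bound, let $P$ be uniform on $e_1,\dots,e_k$, with $k$ as in (a). Let the first $k$ coordinates of $\theta^*$ be $\pm k^{-1/p}$ and the rest zero. Two such vectors that differ in one sign give samples with Kullback–Leibler divergence $2nk^{-1-2/p}\le2$. Assouad's lemma gives a risk of at least $ck^{-2/p}$. ∎

## B Rate calculations

Balancing $\varepsilon^2/\eta$ and $\eta^{2/q}$ at a common value $\nu^2$ gives $\eta=\nu^q$ and $\nu^{2+q}=\varepsilon^2$. Since $p(2+q)=3p+q$, this means $\nu^2=n^{-4/(3p+q)}$.

Next, $p+q-4=(p-2)^2/(p-1)>0$ and $q<p$. Therefore
$$
\frac1p<\frac4{3p+q}<\frac2{p+2}<\frac12,\qquad \frac2{p+2}-\frac4{3p+q}=\frac{2(p+q-4)}{(p+2)(3p+q)}.
$$
This gives the exponent $\gamma$ in Corollary 1 and the range of $\nu$ used in Section 4.

For least squares over $B_p$, comparison with $\theta^*$ and (5) give
$$
\mathbb E\|\hat\theta-\theta^*\|_n^2\le\frac4n\,\mathbb E\|X^Tw\|_q\le4\varepsilon .
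$$
By Lemma 1, its $\operatorname{MSE}$ is at most $Cn^{-1/p}$.
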